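# ITERATIVE ALGORITHMS AND EVALUATION COMPLEXITY FOR A CONVEX FEASIBILITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $m\ge 2$ constraints in a real Hilbert space: one fixed point equation for a nonexpansive mapping and $m-1$ variational inequalities for inverse-strongly monotone mappings. A common solution is assumed to lie within distance $R$ of a given point $u$. We construct a randomized algorithm which always converges strongly to the common solution nearest to $u$. For $\varepsilon\le R$, it makes all $m$ residuals at most $\varepsilon$ after an expected number
$$O\big((m(R/\varepsilon)^{2/3}+m^{3/5}(R/\varepsilon)^2)\log^3 m\big)$$
of evaluations of single operators. In infinite dimensions, the algorithm of Y. Li, and every method which evaluates all operators in parallel, needs at least of the order $m(R/\varepsilon)^2$ evaluations in the worst case. Also in infinite dimensions, we show that the best possible order is exactly $m(R/\varepsilon)^{2/3}$ when $R/\varepsilon\ge8$ and $m-1\ge (R/\varepsilon)^{\kappa}$ for a fixed $\kappa>10/3$, and that the best mean square residual which can be guaranteed after $n$ parallel rounds is exactly $R^2/n$.

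Key Words: convex feasibility problem; variational inequality; nonexpansive mapping; strong convergence; oracle complexity.

Mathematics Subject Classification: 47J25, 47H09, 65K15, 68Q25

## 1 Introduction and Preliminaries

A convex feasibility problem asks for a common point of finitely many closed convex sets. Here the sets are given implicitly, through operators, and we ask how many operator values are needed to approximate such a point.

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $P_C$ be the metric projection onto $C$. A mapping $S$ is *nonexpansive* if $\|Sx-Sy\|\le\|x-y\|$ on its domain, and $F(S)$ is its fixed point set. For $\mu>0$, a mapping $A:C\to H$ is *$\mu$-inverse-strongly monotone* if
$$\langle Ax-Ay,x-y\rangle\ge\mu\|Ax-Ay\|^2,\quad\forall x,y\in C.$$
We write $VI(C,A)$ for the set of $x\in C$ such that $\langle Ax,y-x\rangle\ge0$ for all $y\in C$. Our standing assumption is the following.

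**(A)** *$r\ge1$, the mapping $A_i:C\to H$ is $\mu_i$-inverse-strongly monotone for $1\le i\le r$, the mapping $S:C\to C$ is nonexpansive, and*
$$\mathcal F:=\bigcap_{i=1}^r VI(C,A_i)\cap F(S)\neq\emptyset .$$
*Moreover, $u\in C$, $p=P_{\mathcal F}u$, and $R>0$ satisfies $\|u-p\|\le R$.*

Iiduka and Takahashi [12] gave an iteration converging strongly to $p$ when $r=1$. Li [14] treated arbitrary $r$ as follows.

**Theorem L.** *Assume* (A). *Let $\lambda_i\in(0,2\mu_i)$, and let $\eta_1,\dots,\eta_r$ be positive numbers with sum $1$. Let $\alpha_n,\beta_n,\gamma_n\in(0,1)$ have sum $1$ for each $n$, with $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $0<\liminf\beta_n\le\limsup\beta_n<1$. Then, for $x_1\in C$, the sequence*
$$x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_nS\sum_{i=1}^r\eta_iP_C(x_n-\lambda_iA_ix_n)\tag{1.1}$$
*converges strongly to $p$.*

Theorem L gives no estimate of the work needed to reach a given accuracy. To measure accuracy, put $m=r+1$ and
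$$T_0=SP_C,\qquad T_i=P_C(I-2\mu_iA_i)P_C\quad(1\le i\le r),\qquad \rho(x)=\max_{0\le i\le r}\|x-T_ix\|.\tag{1.2}$$
The $T_i$ are nonexpansive on $H$, with $F(T_0)=F(S)$ and $F(T_i)=VI(C,A_i)$; see [12]. Hence $\rho$ vanishes exactly on $\mathcal F$. Since $\rho(P_Cx)\le\rho(x)$, an approximate solution can always be moved into $C$. A step size $\lambda_i<2\mu_i$ is covered by replacing $\mu_i$ with $\lambda_i/2$. An *evaluation* is the computation of one of $S,A_1,\dots,A_r$ at one point. Thus $T_ix$ costs one evaluation, and an iteration of (1.1) costs $m$.

For a single nonexpansive mapping, Lieder [15] proved that Halpern's iteration has residual at most $2R/(n+1)$ after $n$ evaluations, and Park and Ryu [18] proved that no deterministic method does better in high dimension. Cai, Alacaoglu and Diakonikolas [5] developed variance reduced versions for finite sums. These results bound the residual of an average of the operators, in which the individual residuals may cancel. For common fixed points there are strongly convergent schemes more flexible than (1.1), see [3,7], and there are rates under additional error bounds, see [2].

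Under (A) alone, the best dimension-free estimate known to us for reaching $\rho(x)\le\varepsilon$ is $O(mR^2/\varepsilon^2)$ evaluations. It comes from the classical relaxation argument: if $i$ attains the maximum in (1.2), then replacing $x$ with $(x+T_ix)/2$ decreases $\|x-p\|^2$ by at least $\rho(x)^2/4$. More is known when projections onto the individual solution sets are available. In that case one can minimize the maximum of $m$ convex distance functions, and the methods of Carmon, Jambulapati, Jin and Sidford [6] and Asi et al. [1] use $m(R/\varepsilon)^{2/3}+(R/\varepsilon)^2$ evaluations, up to logarithmic factors. Those methods need convex functions and their subgradients. Under (A), the functions $\|x-T_ix\|$ need not be convex, and no subgradients are supplied.

In this paper we keep the hypotheses on the operators and the limit in Theorem L, and we improve on the order $mR^2/\varepsilon^2$ (Theorem 2.1). Theorem 2.2 shows that this requires a change of algorithm: in infinite dimensions, no choice of parameters in (1.1) achieves it. The new estimate has the best possible order when the number of constraints is fixed, and also when it is sufficiently large (Corollary 2.3). For intermediate $m$ our upper and lower bounds do not match. Theorem 2.4 and Corollary 2.5 give the sharp constants for parallel methods.

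Several ingredients are borrowed. The half-space step extends that of Haugazeau [11]; see also [3,16]. Sampling constraints and increasing the weights of violated ones goes back to Clarkson [8] and to boosting [10], and our weight update is a damped variant of Lawson's [13]. The lower bounds use the resisting oracle method [17], a shift operator as in [18], and a chain hidden among the constraints as in [6].

We need four lemmas. For $x,y\in H$, define
$$D_i(x)=\{z:\|z-T_ix\|\le\|z-x\|\},\qquad Q(y)=\{z:\langle z-y,u-y\rangle\le0\}.$$
Each of these sets is a closed half-space or all of $H$.

**Lemma 1.1.** *Assume* (A).

(i) *$\mathcal F\subset D_i(x)$, and $\|x-T_ix\|\le2\|z-x\|$ for all $z\in D_i(x)$.*

(ii) *$\|z-y\|^2\le\|z-u\|^2-\|y-u\|^2$ for all $z\in Q(y)$.*

(iii) *If $K\supset\mathcal F$ is closed and convex and $y=P_Ku$, then $\mathcal F\subset Q(y)$ and $\|y-u\|\le\|p-u\|$.*

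**Proof.** Part (i) follows from nonexpansiveness and the triangle inequality. Part (ii) follows by expanding $\|(z-y)+(y-u)\|^2$. Part (iii) follows from the definition and the variational characterization of $P_K$. ∎

The next lemma is a form of an inequality of Zarantonello [20].

**Lemma 1.2.** *Let $T:H\to H$ be nonexpansive. Let $y_1,\dots,y_B$ lie in a closed ball of radius $d$, let $\bar y$ be their mean, and suppose that $\frac1B\sum_j\|y_j-Ty_j\|\le s$. Then*
$$\|\bar y-T\bar y\|\le s+2\sqrt{ds}.$$

**Proof.** Let $g_j=y_j-Ty_j$, let $\bar g$ be the mean of the $g_j$, and put $w=\bar y-T\bar y-\bar g$. Then
$$Ty_j-T\bar y=(y_j-\bar y)-(g_j-\bar g)+w.$$
Averaging the inequalities $\|Ty_j-T\bar y\|^2\le\|y_j-\bar y\|^2$ gives
$$\|w\|^2\le\frac2B\sum_j\langle g_j,y_j-\bar y\rangle\le4ds.$$
Since $\|\bar g\|\le s$, the claim follows. ∎

**Lemma 1.3** (Wittmann [19]; see [9,15,18] for the inequality). *Let $T:H\to H$ be nonexpansive with a fixed point. Put $v_0=u$, $v_n=(u+nTv_{n-1})/(n+1)$ and $g_n=v_n-Tv_n$. Then $v_n\to P_{F(T)}u$ strongly, and*
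$$n\|g_n\|^2\le2\langle g_n,u-v_n\rangle,\quad\forall n\ge0.$$

**Proof.** The convergence is Wittmann's theorem. For the inequality, put $V_n=n\|g_n\|^2+2\langle g_n,v_n-u\rangle$. We have
$$v_{n+1}-v_n=\frac{u-v_{n+1}}{n+1}-g_n=\frac{u-v_n-(n+1)g_n}{n+2}.$$
Nonexpansiveness gives $\|g_{n+1}-g_n\|^2\le2\langle g_{n+1}-g_n,v_{n+1}-v_n\rangle$. Use the first expression in the product with $g_{n+1}$ and the second in the product with $g_n$. The result is $V_{n+1}/(n+1)\le V_n/(n+2)$. Since $V_0=0$, all $V_n$ are nonpositive. ∎

**Lemma 1.4.** *Let $H$ be infinite-dimensional, let $V$ be a finite-dimensional subspace, and let $X$ be a random finite list of points of $H$. For all $\tau,\delta>0$ there is a nonrandom unit vector $e\perp V$ such that, with probability at least $1-\delta$, every $x\in X$ satisfies $|\langle x,e\rangle|\le\tau$.*

**Proof.** Take an orthonormal sequence $\{f_k\}$ in $V^\perp$. By Bessel's inequality, $\sum_{x\in X}|\langle x,f_k\rangle|\to0$ for every outcome, and hence in probability. Take $e=f_k$ with $k$ large. ∎

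We also use Browder's demiclosedness principle [4]: if $T:H\to H$ is nonexpansive, $z_k\rightharpoonup z$ and $z_k-Tz_k\to0$, then $Tz=z$.

## 2 Main results

The algorithm has one parameter, an integer $q\ge2$. It uses neither $R$ nor a target accuracy. Put $\nu=m^{1-1/q}$, let $B_*$ be the largest of the numbers $1,2,4,\dots$ with $B_*^5\le\nu$, and put
$$B_k=\min\{2^{k-1},B_*\},\quad k\ge1.$$

**Algorithm.** Start from $x_1=u$ and perform stages $k=1,2,\dots$. In stage $k$, write $B=B_k$ and $L=2qB$. The stage consists of passes $t=1,\dots,L$, grouped into $2B$ consecutive blocks of $q$ passes each, followed by a closing step. A *step with index $i$* is
$$x_{n+1}=P_{D_i(x_n)\cap Q(x_n)\cap Q(b)\cap Q(a)}\,u,\tag{2.1}$$
where $a$ is the iterate at which the current stage began and $b$ is the iterate at which the most recent block began.

Each stage starts with the weights $\eta_{1,i}=1/m$, $0\le i\le r$. Pass $t$ has three parts.

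1. Perform $m$ steps, with indices drawn independently from the distribution $(\eta_{t,i})_i$.
2. Choose one of these $m$ steps uniformly and independently, and let $y_t$ be the point from which it started. Compute $T_0y_t,\dots,T_ry_t$.
3. Put
$$\sigma_t^2=\sum_{i=0}^r\eta_{t,i}\|y_t-T_iy_t\|^2,\qquad\theta_{t,i}=\frac{\|y_t-T_iy_t\|^2}{L\sigma_t^2},\qquad\eta_{t+1,i}=\eta_{t,i}\,\frac{1+\theta_{t,i}}{1+1/L}.\tag{2.2}$$
If $\sigma_t=0$, use $\theta_{t,i}=1/L$.

The *gain* of a block is the increase of $\|x_n-u\|^2$ during that block. After pass $L$, select the $B$ blocks of smallest gain. Let $z_k$ be the mean of the $B$ points $y_t$ belonging to the first passes of the selected blocks. Compute $\rho(z_k)$, and close the stage with one step whose index $i$ maximizes $\|z_k-T_iz_k\|$. Ties are broken by the smallest number.

The set in (2.1) is an intersection of at most four half-spaces. Apart from the computation of $T_ix_n$, a step therefore needs a bounded number of vector operations and a quadratic program in at most four variables.

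**Theorem 2.1.** *Assume* (A), *let $q\ge2$ be an integer, and let $\{x_n\}$ and $\{z_k\}$ be generated by the algorithm.*

(i) *For every outcome of the random choices, $\{x_n\}$ and $\{z_k\}$ converge strongly to $p=P_{\mathcal F}u$.*

(ii) *$\displaystyle\sum_{k=1}^\infty B_k^3\,\mathbb E\rho(z_k)^2\le144q^2R^2$.*

(iii) *For $\varepsilon>0$, let $N_\varepsilon$ be the number of evaluations made up to the end of the first stage with $\rho(z_k)\le\varepsilon$. Then*
$$\mathbb EN_\varepsilon\le5qm+105\,q^{5/3}m\Big(\frac R\varepsilon\Big)^{2/3}+5760\,q^3m^{\frac35+\frac2{5q}}\Big(\frac R\varepsilon\Big)^2.\tag{2.3}$$
*In particular, if $q=1+\lceil\ln m\rceil$ and $\varepsilon\le R$, then*
$$\mathbb EN_\varepsilon=O\big((m(R/\varepsilon)^{2/3}+m^{3/5}(R/\varepsilon)^2)\log^3m\big)$$
*with an absolute constant.*

**Proof.** We proceed in six steps.

**Step 1.** *The algorithm is well defined, and gains control distances.*

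By induction and Lemma 1.1(i),(iii), the set in (2.1) contains $\mathcal F$, and $\|x_n-u\|\le\|p-u\|$ for all $n$. Let $i_n$ be the index of the step from $x_n$. Lemma 1.1(i),(ii) gives
$$\tfrac14\|x_n-T_{i_n}x_n\|^2\le\|x_{n+1}-x_n\|^2\le\|x_{n+1}-u\|^2-\|x_n-u\|^2.\tag{2.4}$$
Let $\Delta_k$ be the increase of $\|x_n-u\|^2$ during stage $k$. Then $\Delta_k\ge0$ and
$$\sum_{k=1}^\infty\Delta_k\le R^2.\tag{2.5}$$
All iterates of stage $k$ belong to $Q(a)$. By Lemma 1.1(ii), they lie in the closed ball with center $a$ and radius $\sqrt{\Delta_k}$. By convexity, so does $z_k$.

The $2B$ block gains are nonnegative and have sum at most $\Delta_k$. Each selected block therefore has gain at most $\Delta_k/B$. Its iterates belong to $Q(b)$, so Lemma 1.1(ii) gives
$$\|y_t-y_{t'}\|\le2\sqrt{\Delta_k/B}\quad\text{for passes }t,t'\text{ in the same selected block.}\tag{2.6}$$

**Step 2.** *Proof of* (i).

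Let $x_n$ be the point from which the closing step of stage $k$ starts. Since $I-T_{i_n}$ is $2$-Lipschitz, Step 1 gives
$$\rho(z_k)=\|z_k-T_{i_n}z_k\|\le\|x_n-T_{i_n}x_n\|+2\|z_k-x_n\|\le6\sqrt{\Delta_k}\to0.$$
By demiclosedness, every weak cluster point of the bounded sequence $\{z_k\}$ belongs to $\mathcal F$. Hence $\limsup_k\langle z_k-p,u-p\rangle\le0$. Since $\|z_k-u\|\le\|p-u\|$,
$$\|z_k-p\|^2=\|z_k-u\|^2-\|p-u\|^2+2\langle z_k-p,u-p\rangle\le2\langle z_k-p,u-p\rangle.$$
Thus $z_k\to p$. Every iterate of stage $k$ is within $2\sqrt{\Delta_k}$ of $z_k$, so $x_n\to p$ as well.

In Steps 3–5 we fix $k$ and write $\Delta=\Delta_k$ and $\Sigma=\sum_{t=1}^L\sigma_t^2$.

**Step 3.** *We have*
$$\mathbb E\Sigma\le\frac4m\,\mathbb E\Delta.\tag{2.7}$$

Let $J_t$ be the set of numbers $n$ of the $m$ steps in pass $t$. For $n\in J_t$, both $x_n$ and the weights $\eta_{t,i}$ are determined before $i_n$ is drawn. Therefore
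$$\mathbb E\|x_n-T_{i_n}x_n\|^2=\mathbb E\sum_i\eta_{t,i}\|x_n-T_ix_n\|^2.$$
By the choice of $y_t$, the mean of the right-hand side over $n\in J_t$ is $\mathbb E\sigma_t^2$. Summing over $t$ and using (2.4) gives (2.7).

**Step 4.** *Each constraint has a small total residual outside fewer than $q$ passes.*

Since $\sum_i\eta_{t,i}\theta_{t,i}=1/L$, the weights stay positive and have sum $1$. In particular,
$$\|y_t-T_iy_t\|^2=L\sigma_t^2\theta_{t,i}$$
holds also when $\sigma_t=0$. Fix $i$. From $\eta_{1,i}=1/m$ and $\eta_{L+1,i}\le1$ we obtain
$$\prod_{t=1}^L(1+\theta_{t,i})\le m(1+1/L)^L<\mathrm em=(1+M)^q,\qquad M:=(\mathrm em)^{1/q}-1.\tag{2.8}$$
Since $q\ge2$, we have $M\le2m^{1/q}=2m/\nu$.

Call a pass $t$ *exceptional* for $i$ if $\theta_{t,i}>M$, and let $G_i$ be the set of the other passes. By (2.8), fewer than $q$ passes are exceptional for $i$. By convexity, $(1+M)^{\theta/M}\le1+\theta$ for $0\le\theta\le M$. Hence (2.8) also gives $\sum_{t\in G_i}\theta_{t,i}\le qM$. The Cauchy–Schwarz inequality now yields
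$$\frac1B\sum_{t\in G_i}\|y_t-T_iy_t\|=\frac{\sqrt L}B\sum_{t\in G_i}\sigma_t\sqrt{\theta_{t,i}}\le q\sqrt{\frac{2M\Sigma}B}=:s.\tag{2.9}$$
The number $s$ does not depend on $i$. By (2.7) and $B^5\le\nu$,
$$\mathbb Es^2\le\frac{16q^2}{B\nu}\,\mathbb E\Delta\le\frac{16q^2}{B^6}\,\mathbb E\Delta.\tag{2.10}$$

**Step 5.** *Proof of* (ii).

Fix $i$. A block has $q$ passes, so it contains a pass from $G_i$. Take the first such pass in each selected block, and let $z^i$ be the mean of the corresponding $B$ points $y_t$. By Step 1, (2.9) and Lemma 1.2,
$$\|z^i-T_iz^i\|\le s+2\big(s\sqrt\Delta\big)^{1/2}.$$
The sums defining $z^i$ and $z_k$ differ only in blocks whose first pass is exceptional for $i$. There are fewer than $q$ such blocks, so (2.6) gives $\|z_k-z^i\|\le2qB^{-3/2}\sqrt\Delta$. Since $I-T_i$ is $2$-Lipschitz and $i$ was arbitrary,
$$\rho(z_k)\le s+2\big(s\sqrt\Delta\big)^{1/2}+4qB^{-3/2}\sqrt\Delta.\tag{2.11}$$
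Consequently,
$$\rho(z_k)^2\le3s^2+12s\sqrt\Delta+48q^2B^{-3}\Delta.$$
By (2.10) and the Cauchy–Schwarz inequality, $\mathbb E(s\sqrt\Delta)\le4qB^{-3}\mathbb E\Delta$. Therefore
$$\mathbb E\rho(z_k)^2\le\big(48q^2B^{-6}+48qB^{-3}+48q^2B^{-3}\big)\mathbb E\Delta\le144q^2B^{-3}\,\mathbb E\Delta.$$
Multiplying by $B^3$ and summing over $k$, we obtain (ii) from (2.5).

**Step 6.** *Proof of* (iii).

Let $K$ be the first $k$ with $\rho(z_k)\le\varepsilon$, which is finite by Step 2. Put $Y=\sum_{k<K}B_k^3$. Then $\varepsilon^2Y\le\sum_kB_k^3\rho(z_k)^2$, so (ii) gives
$$\mathbb EY\le144q^2R^2/\varepsilon^2.$$
Stage $k$ uses at most $4qmB_k+m+1\le5qmB_k$ evaluations. Since $B_1=1$ and $B_{k+1}\le2B_k$,
$$N_\varepsilon\le5qm\Big(1+2\sum_{k<K}B_k\Big).$$
In the last sum, the terms smaller than $B_*$ are distinct powers of $2$, each at most $Y^{1/3}$. Their sum is at most $2Y^{1/3}$. The remaining terms have sum at most $Y/B_*^2\le4Y\nu^{-2/5}$. By Jensen's inequality,
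$$\mathbb EN_\varepsilon\le5qm\big(1+4(\mathbb EY)^{1/3}+8\nu^{-2/5}\,\mathbb EY\big),$$
which gives (2.3). For $q=1+\lceil\ln m\rceil$ we have $m^{1/q}\le\mathrm e$, and the last assertion follows. ∎

We turn to lower bounds. A *method* knows $C$, $u$, $R$ and the $\mu_i$, and has access to $S,A_1,\dots,A_r$ only through evaluations. In each *round* it requests a finite list of evaluations. At the end it returns a point $z\in H$. The requests and the output may be arbitrary measurable functions of the earlier answers and of private random choices. A method making at most $N$ evaluations needs at most $N$ rounds.

**Theorem 2.2.** *Let $H$ be infinite-dimensional, $C=H$ and $u=0$. Let $r\ge1$, $R>0$ and $\mu_1,\dots,\mu_r>0$ be given.*

(i) *Let $n\ge1$ and $0<\delta<1$. For every method using at most $n$ rounds, there are operators satisfying* (A) *such that, with probability at least $1-\delta$,*
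$$\frac1m\sum_{i=0}^r\|z-T_iz\|^2\ge(1-\delta)\frac{R^2}n.$$

(ii) *Let $0<\varepsilon\le R/8$ and $r\ge(R/\varepsilon)^{2/3}$. For every method making at most $\frac1{64}r(R/\varepsilon)^{2/3}$ evaluations, there are operators satisfying* (A) *such that $\rho(z)>\varepsilon$ with probability at least $1/4$.*

**Proof.** Any nonexpansive mappings $T_0,\dots,T_r$ on $H$ arise in (1.2): take $S=T_0$ and $A_i=(I-T_i)/(2\mu_i)$, which is $\mu_i$-inverse-strongly monotone. Evaluating $A_i$ is then equivalent to evaluating $T_i$. It is therefore enough to construct the $T_i$. For the orthonormal vectors $e_j$ chosen below, we write $x^{(j)}=\langle x,e_j\rangle$.

**Step 1.** *The operators for* (i).

Put $c=R/\sqrt{n+1}$. Choose $\tau>0$ so small that $c':=c-(n+1)\tau\ge c\sqrt{1-\delta}$, and let
$$\phi(t)=\operatorname{sgn}(t)\max\{|t|-\tau,0\}.$$
Fix orthonormal vectors $f,f'$. For orthonormal $e_1,\dots,e_{n+1}$ orthogonal to $f,f'$, define
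$$w_i=-\frac{e_1}n+\sqrt{1-\frac1{n^2}}\Big(\cos\frac{2\pi i}m\,f+\sin\frac{2\pi i}m\,f'\Big),\quad0\le i\le r,$$
$$T_ix=ce_1+\sum_{j=1}^n\phi(x^{(j)})e_{j+1}+\big(\phi(x^{(n+1)})-c'\big)w_i.\tag{2.12}$$
The vectors $e_2,\dots,e_{n+1},w_i$ are orthonormal and $\phi$ is $1$-Lipschitz, so $T_i$ is nonexpansive. All $T_i$ fix the point
$$x^*=\sum_{j=1}^{n+1}\big(c-(j-1)\tau\big)e_j,$$
and $\|x^*\|\le R$.

Suppose that $|z^{(n+1)}|\le\tau$. Then $z-T_iz=v+c'w_i$, where $v=z-ce_1-\sum_{j\le n}\phi(z^{(j)})e_{j+1}$. The unit vectors $w_i$ have mean $\bar w=-e_1/n$, because $m\ge2$. Since $|t-\phi(t)|\le\tau$,
$$\Big\langle v+c'\bar w,\sum_{j=1}^{n+1}e_j\Big\rangle\le(n+1)\tau-c-\frac{c'}n=-c'\,\frac{n+1}n.$$
Hence $\|v+c'\bar w\|^2\ge c'^2(n+1)/n^2$, and
$$\frac1m\sum_i\|z-T_iz\|^2=\|v+c'\bar w\|^2+c'^2\Big(1-\frac1{n^2}\Big)\ge c'^2\,\frac{n+1}n\ge(1-\delta)\frac{R^2}n.$$

**Step 2.** *The choice of the vectors for* (i).

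Consider a simulated run in which a request in round $k$ is answered by (2.12) with $\phi(x^{(j)})$ replaced by $0$ for all $j\ge k$. Among the $e_j$, these answers involve only $e_1,\dots,e_k$.

For $k\le n$, let $X_k$ list the points submitted in rounds $1,\dots,k$. Let $X_{n+1}$ list all submitted points and the output. Then $X_k$ is determined by $e_1,\dots,e_{k-1}$ and the random choices of the method. By Lemma 1.4 we can choose $e_1,\dots,e_{n+1}$ successively so that, with probability at least $1-\delta$,
$$|x^{(k)}|\le\tau\quad\text{for all }1\le k\le n+1\text{ and all }x\in X_k.$$
On this event every simulated answer is correct, so the simulated run is the true run. Its output satisfies $|z^{(n+1)}|\le\tau$. Together with Step 1, this proves (i).

**Step 3.** *The operators for* (ii).

Put $\ell=\lfloor\frac12(R/\varepsilon)^{2/3}\rfloor$, $h=(\ell+1)\varepsilon$ and $\tau=\varepsilon/10$. Since $(R/\varepsilon)^{2/3}\ge4$, we have
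$$\ell\ge\tfrac14(R/\varepsilon)^{2/3},\qquad2\ell\le r,\qquad h\sqrt{\ell+1}\le R.$$
For orthonormal $e_0,\dots,e_\ell$, define the half-spaces
$$K_0=\{x:x^{(0)}\ge h\},\qquad K_j=\{x:x^{(j-1)}-x^{(j)}\le2\tau\}\quad(1\le j\le\ell).$$
Let $(i_1,\dots,i_\ell)$ be a uniformly random list of distinct elements of $\{1,\dots,r\}$, independent of the random choices of the method. Put $T_0=2P_{K_0}-I$ and $T_{i_j}=2P_{K_j}-I$, and let all other $T_i$ be the identity. These mappings are nonexpansive. They fix $h(e_0+\dots+e_\ell)$, whose norm is at most $R$.

If $\rho(z)\le\varepsilon$, then $z^{(0)}\ge h-\varepsilon/2$ and $z^{(j-1)}-z^{(j)}\le2\tau+\varepsilon/\sqrt2\le\varepsilon$ for each $j$. Thus
$$\rho(z)\le\varepsilon\ \Longrightarrow\ z^{(\ell)}\ge\varepsilon/2>\tau.\tag{2.13}$$

**Step 4.** *The choice of the vectors for* (ii).

We simulate the method again, handling its requests one at a time and keeping a *level*, initially $0$. Suppose that $T_ix$ is requested at level $k$. If $k<\ell$ and $i=i_{k+1}$, give the true answer and raise the level by one. If $i\in\{0,i_1,\dots,i_k\}$, give the true answer. In all other cases, answer $x$.

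Let $X_j$ list the points submitted at levels below $j$, together with the output if the final level is below $j$. This list is determined by $e_0,\dots,e_{j-1}$, the indices and the random choices of the method. Fix a unit vector $e_0$. By Lemma 1.4 we can choose $e_1,\dots,e_\ell$ successively so that, with probability at least $11/12$,
$$|x^{(j)}|\le\tau\quad\text{for all }1\le j\le\ell\text{ and all }x\in X_j.\tag{2.14}$$
A simulated answer at level $k$ can be wrong only if $i=i_j$ with $j\ge k+2$. In that case $x\in X_{j-1}\cap X_j$, so (2.14) implies $x\in K_j$ and $T_ix=x$. Hence the simulated and true runs agree on the event (2.14). If, in addition, the final level is below $\ell$, then $\rho(z)>\varepsilon$ by (2.13).

**Step 5.** *The final level is below $\ell$ with probability at least $1/3$.*

After the method stops, prolong the simulation by requesting $T_10,\dots,T_r0$ cyclically until level $\ell$ is reached. Let $N_j$ be the number of requests made at level $j-1$.

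Condition on the random choices of the method and on $i_1,\dots,i_{j-1}$. The requests at level $j-1$ then follow a fixed sequence until the index $i_j$ occurs. The index $i_j$ is uniformly distributed over at least $r/2$ values. Hence $\mathbb P(N_j>r/4)\ge1/2$.

The number of $j$ with $N_j>r/4$ is at most $\ell$ and has expectation at least $\ell/2$. It therefore exceeds $\ell/4$ with probability at least $1/3$. On this event,
$$\sum_{j=1}^\ell N_j>\frac{r\ell}{16}\ge\frac r{64}\Big(\frac R\varepsilon\Big)^{2/3},$$
so the method stops below level $\ell$. By Step 4, $\rho(z)>\varepsilon$ with probability at least $1/3-1/12=1/4$. The same bound then holds for at least one fixed list $(i_1,\dots,i_\ell)$. This proves (ii). ∎

An iteration of (1.1) consists of two rounds and $m$ evaluations. By Theorem 2.2(i), in infinite dimensions it cannot guarantee $\rho\le\varepsilon$, for $\varepsilon<R$, with fewer than $mR^2/(2\varepsilon^2)$ evaluations, however its parameters are chosen.

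Let $\mathcal N$ be the least number of evaluations within which some method returns, for all data satisfying (A), a point with $\rho(z)\le\varepsilon$ with probability at least $4/5$. The two theorems determine its order in two ranges.

**Corollary 2.3.** *Let $H$ be infinite-dimensional and $0<\varepsilon\le R/8$.*

(i) *For each $\kappa>10/3$ there is a constant $c_\kappa$ such that, whenever $r\ge(R/\varepsilon)^\kappa$,*
$$\tfrac1{64}\,r(R/\varepsilon)^{2/3}\le\mathcal N\le c_\kappa\,r(R/\varepsilon)^{2/3}.$$

(ii) *For each $r\ge1$ there is a constant $c'_r$ such that $(R/\varepsilon)^2\le\mathcal N\le c'_r(R/\varepsilon)^2$.*

**Proof.** The lower bounds follow from Theorem 2.2. By Markov's inequality, $\mathcal N$ is at most five times the right-hand side of (2.3). Taking $q=2$ gives (ii). For (i), fix $q\ge2$ with $\kappa(1-1/q)\ge10/3$. Then $m^{\frac25(1-1/q)}\ge(R/\varepsilon)^{4/3}$, and hence
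$$m^{\frac35+\frac2{5q}}(R/\varepsilon)^2\le m(R/\varepsilon)^{2/3}.$$
Since $m\le2r$, the upper bound follows. ∎

If rounds are counted instead of evaluations, a close relative of (1.1) is optimal. It is Halpern's iteration with $S$ placed inside the weighted sum.

**Theorem 2.4.** *Assume* (A). *Let $\eta_0,\dots,\eta_r$ be positive numbers with sum $1$, put $v_0=u$, and define*
$$v_n=\frac u{n+1}+\frac n{n+1}\Big(\eta_0Sv_{n-1}+\sum_{i=1}^r\eta_iP_C(v_{n-1}-2\mu_iA_iv_{n-1})\Big),\quad n\ge1.\tag{2.15}$$
*Then $v_n\to p$ strongly. For $n\ge1$ and $\omega_i=(1-\eta_i)/\eta_i$,*
$$\sum_{i=0}^r\eta_i\|v_n-T_iv_n\|^2\le\frac{R^2}n,\qquad\|v_n-T_iv_n\|\le\frac{R}{n+1}\Big(1+\sqrt{1+(n+1)\omega_i}\Big).\tag{2.16}$$
*If $H$ is infinite-dimensional and the weights are equal, no method using $n$ rounds can guarantee a bound smaller than $R^2/n$ for the first quantity, even in expectation.*

**Proof.** Put $T=\sum_i\eta_iT_i$. The inequalities $\|T_ix-p\|\le\|x-p\|$ give
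$$\sum_i\eta_i\|x-T_ix\|^2\le2\langle x-Tx,x-p\rangle,\quad\forall x\in H.\tag{2.17}$$
In particular $F(T)=\mathcal F$, and Lemma 1.3 gives $v_n\to p$.

Put $h_i=v_n-T_iv_n$ and $g=\sum_i\eta_ih_i$. Adding (2.17) to the inequality of Lemma 1.3, we get
$$n\|g\|^2+\sum_i\eta_i\|h_i\|^2\le2R\|g\|.\tag{2.18}$$
Since $2Rt-nt^2\le R^2/n$ for all real $t$, the first estimate in (2.16) follows.

Next, $\sum_{j\ne i}\eta_j(h_j-g)=-\eta_i(h_i-g)$. By convexity of the squared norm,
$$\sum_j\eta_j\|h_j\|^2=\|g\|^2+\sum_j\eta_j\|h_j-g\|^2\ge\|g\|^2+\frac{\|h_i-g\|^2}{\omega_i}.$$
Thus (2.18) implies
$$(n+1)\Big(\|g\|-\frac R{n+1}\Big)^2+\frac{\|h_i-g\|^2}{\omega_i}\le\frac{R^2}{n+1}.$$
The second estimate follows from $\|h_i\|\le\|g\|+\|h_i-g\|$ and the Cauchy–Schwarz inequality. Finally, $v_n$ is computed in $n$ rounds, and optimality follows from Theorem 2.2(i) by letting $\delta\to0$. ∎

For one variational inequality and one fixed point equation, the setting of [12], the number of rounds is governed by the product of the two tolerances.

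**Corollary 2.5.** *Assume* (A) *with $r=1$, and let $\varepsilon_0,\varepsilon_1>0$ and $n\ge1$. With the weights $\eta_0=\varepsilon_1/(\varepsilon_0+\varepsilon_1)$ and $\eta_1=\varepsilon_0/(\varepsilon_0+\varepsilon_1)$, the point $z=v_n$ of* (2.15) *satisfies*
$$\|z-T_0z\|\le\varepsilon_0,\qquad\|z-T_1z\|\le\varepsilon_1\tag{2.19}$$
*whenever*
$$n+1\ge\frac{R^2}{\varepsilon_0\varepsilon_1}+\frac{2R}{\min\{\varepsilon_0,\varepsilon_1\}}.$$
*Conversely, let $H$ be infinite-dimensional, $C=H$, $u=0$, $n+1<R^2/(\varepsilon_0\varepsilon_1)$ and $0<\delta<1$. For every method using $n$ rounds, there are operators satisfying* (A) *for which* (2.19) *fails with probability at least $1-\delta$.*

**Proof.** The second bound in (2.16) is at most $\varepsilon_i$ when $(n+1)\varepsilon_i^2\ge2R\varepsilon_i+R^2\omega_i$. Here $\omega_i=\varepsilon_i^2/(\varepsilon_0\varepsilon_1)$, which gives the first assertion.

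For the converse, use $c,c',\phi,f$ from Step 1 of the proof of Theorem 2.2, with $\tau$ so small that $c'>\sqrt{\varepsilon_0\varepsilon_1}$. Replace the last term of (2.12) with
$$(-1)^i\Big[(\eta_0-\eta_1)\langle x,f\rangle+2\sqrt{\eta_0\eta_1}\,\big(\phi(x^{(n+1)})-c'\big)\Big]f,\quad i=0,1.$$
Since $(\eta_0-\eta_1)^2+4\eta_0\eta_1=1$, the new mappings are nonexpansive, and they still fix $x^*$. Step 2 of that proof applies without change and gives $|z^{(n+1)}|\le\tau$ with probability at least $1-\delta$. On this event,
$$\eta_0\langle z-T_0z,f\rangle-\eta_1\langle z-T_1z,f\rangle=2\sqrt{\eta_0\eta_1}\,c'>\frac{2\varepsilon_0\varepsilon_1}{\varepsilon_0+\varepsilon_1}=\eta_0\varepsilon_0+\eta_1\varepsilon_1,$$
which is incompatible with (2.19). ∎

**Remark 2.6.** The factor $m^{3/5}$ in (2.3) comes from the middle term of (2.11). If all functions $x\mapsto\|x-T_ix\|$ are convex, as they are for projections and affine mappings, that term is absent. One may then define $B_*$ by $B_*^2\le\nu$. The same proof, using the first inequality in (2.10), replaces $m^{3/5+2/(5q)}$ in (2.3) with $m^{1/q}$. For projections, this recovers the order obtained from [1,6] up to logarithmic factors. Under (A) alone, we do not know whether the exponent $3/5$ can be lowered.
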